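# Kernel Generalised Variance and the Sample Complexity of Mutual Information in High Temperature Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel generalised variance (KGV) agrees with the mutual information of two variables to second order near independence. We determine what it measures for $n$ variables that may be far from independent. The setting is a pairwise Markov random field on a fixed finite alphabet, with marginal probabilities bounded below and couplings of spectral width at most $\beta<1$. The model may be dense, and individual correlations need not be small. We prove that the mutual information left unexplained by a suitable graph of bounded degree equals the KGV left unexplained by the same graph, up to $\delta n$, with a degree bound independent of $n$. This fails for every $\beta>1$. We deduce that, for fixed $\delta$ and large $n$, the mutual information can be estimated to within $\delta n$ from $n^{1-c/\log(1/\delta)}$ observations in polynomial time. For zero field Ising models and small $\delta$, we show that $n^{1-c'/\log(1/\delta)}$ observations do not suffice for any estimator.

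**Keywords:** mutual information, kernel generalised variance, Markov random field, Ising model, entropy estimation, sample complexity

## 1. Introduction

The mutual information of $n$ random variables is the KL divergence between their joint distribution and the product of their marginals. It is hard to measure: without structural assumptions, estimating an entropy takes a sample almost as large as the state space (Wu and Yang, 2016), which is exponential in $n$. The kernel generalised variance of Bach and Jordan (2002) is a much cheaper substitute. It maps each variable to a feature space, and returns the mutual information of Gaussian vectors having the same covariance as the features.

The justification for this substitution has been a second order expansion around independence, for two variables. Gretton et al. (2005) base their kernel bounds on the mutual information on this expansion, and ask in their Section 6.2 for an extension of the link between the Gaussian and discrete mutual information to more variables. No such link holds for all distributions, since the KGV depends only on pairwise marginals. The natural setting is therefore the pairwise Markov random fields, which these marginals determine.

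Such a model holds information in two ways. A variable may depend strongly on a few others, which can be measured from small marginals, in the manner of Chow and Liu (1968). It may also depend weakly on very many others. In the high temperature Sherrington–Kirkpatrick model, for instance, any fixed number of spins are asymptotically independent, yet the mutual information grows linearly in $n$. We prove that the KGV measures information of the second kind exactly, to leading order, even when both kinds are present:
$$
\text{mutual information}\;=\;\text{KGV}\;+\;\text{a sum of corrections from marginals of bounded size}\;\pm\;\delta n .
$$
We assume a fixed finite alphabet, marginal probabilities bounded below, and couplings of spectral width at most $\beta<1$. The last is the high temperature condition of Bauerschmidt and Bodineau (2019) and Eldan et al. (2022).

The KGV is a function of covariance spectra, and a spectrum can be estimated from fewer observations than the dimension (Kong and Valiant, 2017). We thus obtain an estimator of the mutual information per variable with sample size $n^{1-c/\log(1/\delta)}$; see Table 1. This is too few observations to recover the couplings. A lower bound for Ising models shows that the exponent has the correct form.

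| Part of the information | Computed from | Observations needed, $\delta$ fixed |
|---|---|---|
| Short range | Marginals of bounded size | $O(\log n)$ |
| Long range | KGV | $n^{1-\Theta(1/\log(1/\delta))}$ |

Table 1: The two parts of the mutual information, for the models of Definition 3 and error $\delta n$. The lower bound in the second row is proved for binary variables and small $\delta$.

The idea of adding local corrections to a log determinant comes from statistical physics, where Sessak and Monasson (2009) and Cocco and Monasson (2012) develop it through formal expansions and numerical experiments. Related log determinant formulae appear in Opper and Winther (2001) and Maillard et al. (2019). Bach and Jordan (2003) use the KGV as a surrogate score for graphical models. Rigorous work on dense models includes the orthogonally invariant ensembles and deterministic matrices that imitate them (Bhattacharya and Sen, 2016; Fan et al., 2026; Gorini et al., 2026). Montanari and Ren (2026) prove a locality theorem for the free energy under a spectral condition, and leave dense models open. Our decomposition is stated in terms of observable marginals rather than couplings, and covers sparse models, dense models, and their combinations. On the statistical side, models of bounded degree or bounded row sums can be learned from $O(\log n)$ observations (Bresler, 2015; Klivans and Meka, 2017). Our row sums can be of order $\sqrt n$, and we know of no earlier estimator of the entropy with sublinear sample size for this class.

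Section 2 defines the functionals and the models. Section 3 contains the decomposition (Theorem 5), and shows that its spectral threshold cannot be raised (Proposition 7). Section 4 gives the estimator (Theorem 11) and the lower bound (Theorem 13). The longer proofs are in the appendices.

## 2. Mutual Information, Kernel Generalised Variance

We first define the two dependence functionals, along with the portion of each that a graph explains. We then introduce the models and their basic properties.

### 2.1 The Two Functionals

Each variable takes $q\ge2$ values, which we identify with the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$, where $d=q-1$. For $q=2$ the values are $\pm1$. The vector $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$ has mean $\mu$ and covariance $C$, with $d\times d$ blocks $C_{ij}$. We write $\mathcal H$ for entropy.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm with inner product $\langle\cdot,\cdot\rangle$, and $\|A\|_4=(\sum_{a,b}A_{ab}^4)^{1/4}$ is the *entrywise* 4-norm.

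**Definition 1 (Mutual information and KGV)**
$$
\mathrm{MI}:=\sum_{i=1}^n\mathcal H(x_i)-\mathcal H(x),\qquad
\mathrm{KGV}:=-\frac12\log\frac{\det C}{\prod_i\det C_{ii}} .
$$

On a finite alphabet, the centred features of a universal kernel are an invertible linear image of $x_i-\mu_i$. Definition 1 is therefore the unregularised population KGV for every universal kernel. For $n=2$ it is the Gaussian mutual information of Gretton et al. (2005, Section 3.1.3).

**Definition 2 (Dependence explained by a graph)** *For a graph $\mathcal G$ on $\{1,\dots,n\}$, let $\mathrm{pa}(i)$ be the set of neighbours $j<i$ of $i$. Writing $C_{i|A}=C_{ii}-C_{iA}C_{AA}^{-1}C_{Ai}$, we set*
$$
\mathrm{MI}_{\mathcal G}:=\sum_i\big(\mathcal H(x_i)-\mathcal H(x_i\mid x_{\mathrm{pa}(i)})\big),\qquad
\mathrm{KGV}_{\mathcal G}:=\frac12\sum_i\log\frac{\det C_{ii}}{\det C_{i|\mathrm{pa}(i)}} .
$$

Every summand is non-negative and increases with $\mathrm{pa}(i)$. The complete graph gives $\mathrm{MI}$ and $\mathrm{KGV}$. The residual $\mathrm{MI}-\mathrm{MI}_{\mathcal G}$ is the KL divergence to the closest Bayesian network with these parent sets.

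### 2.2 High Temperature Markov Random Fields

Every strictly positive pairwise Markov random field can be written
$$
Q_{J,h}(x)\propto\exp\left(\tfrac12x^\top Jx+h^\top x\right)
$$
with $J$ symmetric. Since $|x|^2=n$, adding a multiple of $\mathbf I$ to $J$ leaves the distribution unchanged. The next definition thus restricts only the width $\lambda_{\max}(J)-\lambda_{\min}(J)$.

**Definition 3 (The model class)** *The class $\mathcal M_n(q,\beta,p)$ consists of the distributions $Q_{J,h}$ with $0\preceq J\preceq\beta\mathbf I$ under which every $x_i$ takes each of its values with probability at least $p$.*

We fix $q$, $p>0$ and, except in Proposition 7, $\beta\in(0,1)$. The letters $K$ and $c$ denote positive constants that depend only on these parameters and may change from line to line. A subscript indicates further dependence.

**Lemma 4 (Variance and covariance bounds)** *Let $Q=Q_{J,h}$ with $0\preceq J\preceq\beta\mathbf I$ and $h$ arbitrary, and put $\bar x=x-\mu$.*

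(a) *$C\preceq(\mathbf I-J)^{-1}$, and $\mathbf E e^{u^\top\bar x}\le e^{K|u|^2}$ for all $u$.*

(b) *For every $f$, $\operatorname{var}f\le K\sum_j\mathbf E\max_a\big(f(x)-f(x^{j\to a})\big)^2$, where $x^{j\to a}$ is $x$ with $x_j$ replaced by $a$. In particular, $\operatorname{var}(\bar x^\top A\bar x)\le K\|A\|_F^2$.*

(c) *If $f$ and $F$ depend on sets of variables at distance at least $r$ in the graph of non-zero blocks of $J$, then $|\operatorname{cov}(f,F)|\le\beta^r(\operatorname{var}f\,\operatorname{var}F)^{1/2}$.*

(d) *If $Q\in\mathcal M_n(q,\beta,p)$, then $C\succeq c\mathbf I$, and the entries of $h+J\mu$ are bounded by $K$.*

The proof is in Appendix A.1. Conditioning on some of the variables replaces $J$ by a principal submatrix, so (a)–(c) also apply to conditional distributions.

## 3. The KGV and the Long Range Mutual Information

We state the decomposition in Section 3.1. Its proof deforms the model so as to erase the weak correlations and preserve the small marginals. Section 3.2 describes one infinitesimal step of this deformation, Section 3.3 separates weak from strong correlations, and Section 3.4 shows that the entropy changes as it would for a Gaussian. The resulting model has no long range information, which completes the proof in Section 3.5.

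### 3.1 The Decomposition

**Theorem 5 (The residual KGV equals the residual mutual information)** *For every $\delta>0$ and $L\ge0$ there is an $L'=L'(\delta,L,q,\beta,p)$ with the following property. For every $n$, every $Q\in\mathcal M_n(q,\beta,p)$, and every graph $\mathcal G$ of maximum degree at most $L$, there is a graph $\mathcal G'\supseteq\mathcal G$ of maximum degree at most $L'$ such that*
$$
\big|(\mathrm{MI}-\mathrm{MI}_{\mathcal G'})-(\mathrm{KGV}-\mathrm{KGV}_{\mathcal G'})\big|\le\delta n. \tag{1}
$$

Both residuals can be of order $n$ for every graph of bounded degree, so the content of (1) is their cancellation. The proof also gives a statement that makes no reference to a graph.

**Corollary 6 (The error of the KGV is insensitive to weak correlations)** *For every $\delta>0$ there is an $\varepsilon>0$, independent of $n$, such that if all the one and two variable marginal probabilities of $Q,Q'\in\mathcal M_n(q,\beta,p)$ agree to within $\varepsilon$, then their values of $\mathrm{MI}-\mathrm{KGV}$ agree to within $\delta n$.*

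Taking $Q'$ to be a product distribution gives $|\mathrm{MI}-\mathrm{KGV}|\le\delta n$ whenever every pair is nearly independent.

**Proposition 7 (The threshold cannot be raised)** *For $q=2$, $p=1/2$ and any $\beta>1$, the conclusions of Theorem 5 and Corollary 6 are false.*

The counterexample is given in Appendix B.

### 3.2 The Response to a Change in the Couplings

Perturbing the log density by a multiple of $\frac12\bar x^\top M\bar x$, with $M$ symmetric, changes the expectation of a function $F$ at the rate
$$
\mathcal D_MF:=\tfrac12\operatorname{cov}\left(F,\bar x^\top M\bar x\right).
$$
For a Gaussian, the mean would be unaffected and the covariance would move at the rate $CMC$. The next lemma identifies directions in which our models behave in the same way. For a sufficiently large constant $K_0=K_0(q,\beta)$, define
$$
\epsilon(\Gamma):=\inf_{k\in\mathbb N}\left\{\beta^k\|\Gamma\|_F+K_0^k\,n^{1/4}\|\Gamma\|_4\right\}.
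$$

**Lemma 8 (Gaussian response)** *Let $Q=Q_{J,h}$ with $0\preceq J\preceq\beta\mathbf I$ and $h$ arbitrary. For any symmetric $M$ and any matrix $\Gamma$, put*
$$
\alpha:=\|(\mathbf I+JC)M(\mathbf I+CJ)-\Gamma\|_F+\epsilon(\Gamma).
$$

(a) $\big|\operatorname{tr}\big(C(\mathbf I+JC)^{-1}\Gamma\big)\big|\le K\sqrt n\,\epsilon(\Gamma)$.

(b) $|\mathcal D_Mx|+\|\mathcal D_M(\bar x\bar x^\top)-CMC\|_F\le K\alpha$.

(c) *Let $F=\sum_{i=1}^nf_i(x_{B_i})$, where $|f_i|\le1$, $|B_i|\le L$, and no index belongs to more than $L$ of the sets $B_i$. Then $|\mathcal D_MF|\le K_L\sqrt n\,\alpha$.*

This is our main technical estimate, and is proved in Appendix A.2. It does not require the entries of $J$ or $C$ to be small.

### 3.3 Local and Diffuse Matrices

A single matrix can have entries at every scale, so we separate weak from strong entries along a sequence. In the rest of Section 3, all objects, including $n$, depend on a suppressed index $\nu\in\mathbb N$. Limits and $o(\cdot)$ are taken along a fixed non-principal ultrafilter.

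A sequence of $nd\times nd$ matrices is *bounded* if its operator norms are bounded. A bounded sequence $A$ is called

- *sparse*, if the number of non-zero entries in each row and column is bounded;
- *local*, if for each $\eta>0$ there is a sparse $A'$ with $\lim\|A-A'\|_F/\sqrt n<\eta$;
- *diffuse*, if $\|A\|_4^4=o(n)$.

For diffuse $\Gamma$ we have $\epsilon(\Gamma)=o(\sqrt n)$.

We use the following standard facts (Brown and Ozawa, 2008, Appendix A and Lemma 1.5.11). The bounded sequences, identified when they differ by $o(\sqrt n)$ in Frobenius norm, form a tracial von Neumann algebra. The sparse sequences form a unital $*$-subalgebra, so the local sequences form a von Neumann subalgebra. In particular, products and bounded inverses of local sequences are local. The orthogonal projection $\mathfrak E$ onto this subalgebra is a conditional expectation: it preserves the positive semidefinite order, and $\mathfrak E(ABA')=A\,\mathfrak E(B)A'$ for local $A,A'$. The algebra is formed over $\mathbb C$, but $\mathfrak E$ commutes with conjugation and transposition, and so preserves real symmetric sequences.

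The kernel of $\mathfrak E$ consists exactly of the diffuse sequences. If $B$ is diffuse, then Hölder's inequality gives $\langle A,B\rangle=o(n)$ for sparse $A$. Conversely, suppose $\mathfrak EB=0$. The entries of $B$ exceeding $\tau$ in magnitude form a sparse sequence, so their squares sum to $o(n)$. Hence $\|B\|_4^4\le\tau^2\|B\|_F^2+o(n)$ for every $\tau>0$.

It follows that a bounded sequence orthogonal to all diffuse sequences is local, and that multiplication by a local sequence preserves diffuseness.

### 3.4 Removing the Diffuse Correlations

**Proposition 9 (Reduction to local couplings)** *Let $Q\in\mathcal M_n(q,\beta,p)$ be a sequence of models, and put $b=h+J\mu$. There are local sequences $J^\circ$ and $C^\circ$, with $0\preceq J^\circ\preceq\beta\mathbf I$, $c\mathbf I\preceq C^\circ\preceq K\mathbf I$, and $C^\circ-C$ diffuse, such that*
$$
Q^\circ(x)\propto\exp\left(\tfrac12(x-\mu)^\top J^\circ(x-\mu)+b^\top x\right) \tag{2}
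$$
*has the following properties.*

(a) *Its mean and covariance differ from $\mu$ and $C^\circ$ by $o(\sqrt n)$, in Euclidean and Frobenius norm respectively.*

(b) *For sets $B_i$ as in Lemma 8(c), with $L$ fixed, the total variation distances between the marginals of $Q$ and $Q^\circ$ on the $B_i$ sum to $o(n)$.*

(c) $\mathcal H(Q^\circ)-\frac12\log\det C^\circ=\mathcal H(Q)-\frac12\log\det C+o(n)$.

**Proof** Let $T=C^{-1}+J$. By Lemma 4, $\mathbf I\preceq T\preceq K\mathbf I$. Its inverse $C(\mathbf I+JC)^{-1}$ is orthogonal to all diffuse sequences by Lemma 8(a), and so $T$ is local. (This is a counterpart of the local self-energy in dynamical mean field theory: see Georges et al., 1996.)

The condition $0\preceq J\preceq\beta\mathbf I$ is equivalent to
$$
T^{-1}\preceq C\preceq(T-\beta\mathbf I)^{-1}. \tag{3}
$$
Both bounds are local, so $\mathfrak EC$ satisfies them as well. The local element $T-(\mathfrak EC)^{-1}$ therefore lies between $0$ and $\beta\mathbf I$. By truncating eigenvalues, we choose a representative $J^\circ$ with $0\preceq J^\circ\preceq\beta\mathbf I$ for every $\nu$. Then $C^\circ:=(T-J^\circ)^{-1}$ represents $\mathfrak EC$ and satisfies (3), and $G:=C^\circ-C$ is diffuse.

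For $t\in[0,1]$, define
$$
C_t=C+tG,\qquad J_t=T-C_t^{-1},\qquad M_t=\frac{dJ_t}{dt}=C_t^{-1}GC_t^{-1}.
$$
Since (3) is a convex condition, $0\preceq J_t\preceq\beta\mathbf I$ throughout. Let $Q_t$ be (2) with $J_t$ in place of $J^\circ$, so that $Q_0=Q$ and $Q_1=Q^\circ$. Denote its normaliser, mean and covariance by $Z_t$, $\mu_t$ and $\Sigma_t$, and set
$$
e(t)=|\mu_t-\mu|+\|\Sigma_t-C_t\|_F .
$$
For a fixed function $F$, with all moments taken under $Q_t$,
$$
\frac{d}{dt}\mathbf EF=\mathcal D_{M_t}F+\operatorname{cov}\left(F,(\mu_t-\mu)^\top M_tx\right). \tag{4}
$$
The last term is at most $K(\operatorname{var}F)^{1/2}e(t)$ in magnitude.

Because $\mathbf I+J_tC_t=TC_t$, we have
$$
(\mathbf I+J_tC_t)M_t(\mathbf I+C_tJ_t)=TGT,
$$
which is diffuse and independent of $t$. Replacing $C_t$ by $\Sigma_t$ in the two outer factors costs at most $Ke(t)$ in Frobenius norm. Lemma 8 thus applies to $Q_t$ with $\Gamma=TGT$ and $\alpha\le Ke(t)+o(\sqrt n)$, uniformly in $t$. In addition, $\|\Sigma_tM_t\Sigma_t-G\|_F\le Ke(t)$. Applying (4) to linear functions and to centred quadratic forms, whose variances are bounded by Lemma 4, gives
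$$
e(t)\le K\int_0^te(s)\,ds+o(\sqrt n).
$$
Gronwall's inequality yields $\sup_te(t)=o(\sqrt n)$, which proves (a).

For $F$ as in Lemma 8(c), Lemma 4(b) gives $\operatorname{var}F\le K_Ln$. The right side of (4) is then $o(n)$, uniformly in $t$ and in the $f_i$. This proves (b).

Finally, $\sup_te(t)=o(\sqrt n)$ and $|b|\le K\sqrt n$ imply
$$
\mathcal H(Q_t)=\log Z_t-\tfrac12\langle J_t,C_t\rangle-b^\top\mu+o(n)
$$
and
$$
\frac{d}{dt}\log Z_t=\tfrac12\langle M_t,C_t\rangle+o(n)=\frac12\frac{d}{dt}\log\det C_t+o(n).
$$
The term $\langle J_t,C_t\rangle=\langle T,C_t\rangle-nd$ changes along the path by $\langle T,G\rangle=o(n)$. Integration gives (c). ■

### 3.5 Proof of the Decomposition

**Lemma 10 (Local models have no long range information)** *Let $Q^\circ$ and $C^\circ$ be as in Proposition 9. For each $\delta>0$ there is a sequence of graphs $\mathcal G^\circ$ of bounded degree such that $\mathrm{MI}-\mathrm{MI}_{\mathcal G^\circ}$, computed from $Q^\circ$, and $\mathrm{KGV}-\mathrm{KGV}_{\mathcal G^\circ}$, computed from $C^\circ$, are both at most $\delta n+o(n)$.*

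This lemma is proved in Appendix A.3.

**Proof of Theorem 5** Suppose the theorem fails for some $\delta$ and $L$. For each $\nu$, take a model and a graph $\mathcal G$ of degree at most $L$ for which no supergraph of degree at most $\nu$ satisfies (1). Apply Proposition 9, then Lemma 10 with $\delta/2$, and put $\mathcal G'=\mathcal G\cup\mathcal G^\circ$. These graphs have bounded degree.

With parents taken in $\mathcal G'$, the difference in (1) is
$$
\sum_i\Big(\mathcal H(x_i\mid x_{\mathrm{pa}(i)})-\tfrac12\log\det C_{i|\mathrm{pa}(i)}\Big)-\Big(\mathcal H(Q)-\tfrac12\log\det C\Big). \tag{5}
$$
Replacing $(Q,C)$ by $(Q^\circ,C^\circ)$ changes (5) by $o(n)$. For the conditional entropies this follows from Proposition 9(b), and for the last bracket from Proposition 9(c). Each remaining log determinant is a Lipschitz function of boundedly many covariance entries, and each entry is used boundedly often. Their total change is therefore $O(n^{3/4}\|C-C^\circ\|_4)=o(n)$.

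After the replacement, (5) is a difference of two numbers in $[0,\delta n/2+o(n)]$. Thus $\mathcal G'$ satisfies (1) for infinitely many $\nu$, a contradiction. ■

**Proof of Corollary 6** Take a sequence of counterexamples with $\varepsilon\to0$. Then $C-C'$ is diffuse, so $\mathfrak EC=\mathfrak EC'$. By Proposition 9(a), the means and covariances of $Q^\circ$ and $Q'^\circ$ agree up to $o(\sqrt n)$. The form (2) now gives
$$
\mathcal H(Q'^\circ)\le-\mathbf E_{Q'^\circ}\log Q^\circ=\mathcal H(Q^\circ)+o(n),
$$
and the reverse inequality holds by symmetry. By Proposition 9(c), the values of $\mathcal H-\frac12\log\det C$ for $Q$ and $Q'$ differ by $o(n)$. So do the sums of single variable terms in Definition 1, a contradiction. ■

## 4. Estimating the Mutual Information

We now observe $m$ independent draws from an unknown $Q\in\mathcal M_n(q,\beta,p)$.

**Theorem 11 (Sublinear sample size suffices)** *There is a $c=c(q,\beta,p)>0$ such that, for every fixed $\delta\in(0,1/2)$, some estimator using $m\le n^{1-c/\log(1/\delta)}$ observations satisfies*
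$$
\lim_{n\to\infty}\ \sup_{Q\in\mathcal M_n(q,\beta,p)}\mathbf P\big(|\widehat{\mathrm{MI}}-\mathrm{MI}|>\delta n\big)=0 .
$$
*Its running time is polynomial in $n$, with an exponent depending on $\delta,q,\beta,p$.*

The same holds for the joint entropy, since the marginal entropies need only $O(\log n)$ observations. We estimate the KGV in Section 4.1, choose the graph in Section 4.2, and give the lower bound in Section 4.3.

### 4.1 Estimating the KGV

For $m<n$ the empirical covariance is singular, and its determinant is of no use. We estimate spectral moments instead, adapting the method of Kong and Valiant (2017).

**Lemma 12 (Estimation of the log determinant)** *There is an integer $k\le K\log(1/\delta)$ such that $\log\det C$ can be estimated to within $\delta n$ from $2k\lceil n^{1-1/k}\rceil$ observations, with probability tending to one uniformly over $\mathcal M_n(q,\beta,p)$.*

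**Proof** The spectrum of $C$ lies in $[c,K]$. On this interval, the logarithm is within $\delta/(2d)$ of a polynomial of degree $k\le K\log(1/\delta)$. It suffices to estimate $\operatorname{tr}C^l$, for $l\le k$, with error $o(n)$.

Divide the sample into $k$ batches of $m_0=\lceil n^{1-1/k}\rceil$ pairs $(x,x')$. Let $\widehat C_j=C+E_j$ be the average of $\frac12(x-x')(x-x')^\top$ over batch $j$. The $E_j$ are independent and centred. Lemma 4(b), applied to $Q\otimes Q$, gives $\mathbf E\langle A,E_j\rangle^2\le K\|A\|_F^2/m_0$ for every $A$.

The statistic $\operatorname{tr}(\widehat C_1\cdots\widehat C_l)$ equals $\operatorname{tr}C^l$ plus orthogonal centred terms $\operatorname{tr}(E_{j_1}A_1\cdots E_{j_s}A_s)$, where $1\le s\le l$ and the $A_r$ are powers of $C$. Each term is a multilinear form in independent matrices, and its coefficient tensor has squared norm $\prod_r\|A_r\|_F^2\le K_kn^s$. Its second moment is therefore at most $K_k(n/m_0)^s\le K_kn$. Chebyshev's inequality completes the proof. ■

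### 4.2 Choosing the Graph

Theorem 5 does not say which graph to use. We find one by an increment argument, as in proofs of regularity lemmas.

**Proof of Theorem 11** Let $S(\mathcal G)=\mathrm{MI}_{\mathcal G}+\mathrm{KGV}_{\mathcal G}$. This is a sum of $n$ scores, each lying in $[0,K]$ and increasing with the corresponding parent set. If $\mathcal G'$ is the supergraph supplied by Theorem 5, then monotonicity gives
$$
\big|\mathrm{MI}-(\mathrm{KGV}+\mathrm{MI}_{\mathcal G}-\mathrm{KGV}_{\mathcal G})\big|\le\delta n+S(\mathcal G')-S(\mathcal G). \tag{6}
$$

All parent sets below have size bounded in terms of $\delta,q,\beta,p$. By Hoeffding's inequality and a union bound, $O(\log n)$ observations estimate all marginals of such a size to any fixed accuracy, with probability tending to one. We may thus assume that every score, each of its two summands, and every $\log\det C_{ii}$ is known to within $\delta$.

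Given $\mathcal G$ of degree at most $L$, take $L'$ from Theorem 5 and put $D=\lceil KL'^2/\delta\rceil$. We build $\mathcal G^+$ by visiting $i=1,\dots,n$ in turn. At $i$, we add to $\mathrm{pa}(i)$ the set of at most $L'$ earlier vertices that maximises the estimated score, avoiding vertices already chosen $D$ times in this pass. The degree of $\mathcal G^+$ is at most $L+L'+D$.

At most $L'n/D$ vertices become unavailable, and each is a parent of at most $L'$ vertices in $\mathcal G'$. Hence the parent set of $i$ in $\mathcal G'$ is an admissible choice for all but $L'^2n/D$ values of $i$. Consequently,
$$
S(\mathcal G')\le S(\mathcal G^+)+3\delta n. \tag{7}
$$

Start from the empty graph and make $\lceil K/\delta\rceil$ passes. Since $0\le S\le Kn$, some pass increases $S$ by at most $\delta n$. Let $\mathcal G$ be the input to the pass with the smallest estimated increase. Its true increase is at most $5\delta n$, so (6) and (7) bound the left side of (6) by $9\delta n$. We return
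$$
\widehat{\mathrm{MI}}=\widehat{\mathrm{KGV}}+\widehat{\mathrm{MI}}_{\mathcal G}-\widehat{\mathrm{KGV}}_{\mathcal G},
$$
using Lemma 12 in the first term. The total error is at most $12\delta n$, and we run the procedure with $\delta/12$ in place of $\delta$.

The sample size is $2k\lceil n^{1-1/k}\rceil+O(\log n)$, which is at most $n^{1-1/(2k)}$ for large $n$. The computation consists of boundedly many matrix products and passes, each pass searching over sets of bounded size. ■

### 4.3 A Lower Bound

The exponent in Theorem 11 tends to one as the accuracy improves. This is unavoidable, and the rate is correct.

**Theorem 13 (Nearly linear sample size is necessary)** *For every $\beta\in(0,1)$ there are $c',\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0)$, any estimator using $m\le n^{1-c'/\log(1/\delta)}$ observations satisfies*
$$
\liminf_{n\to\infty}\ \sup_{Q\in\mathcal M_n(2,\beta,1/2)}\mathbf P\big(|\widehat{\mathrm{MI}}-\mathrm{MI}|>\delta n\big)\ge\tfrac12 .
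$$

The proof is in Appendix A.4. It also explains why Theorem 11 cannot be obtained by recovering the couplings. For the priors used there and any $m=o(n)$, the coupling matrix is within $o(\sqrt n)$ in Frobenius norm of a random matrix independent of the data, whose fluctuations are of order $\sqrt n$.

## 5. Conclusions and Outlook

### 5.1 Conclusions

For the models of Definition 3 with $\beta<1$, the difference between the KGV and the mutual information can be computed, up to $\delta n$, from marginals of bounded size. All the remaining information is measured by the covariance spectrum. For zero field Ising models in this class and small fixed $\delta$, the resulting sample complexity is $n^{1-\Theta(1/\log(1/\delta))}$.

### 5.2 Directions for Future Study

The degree $L'$ is obtained by compactness. We therefore have no explicit bound on it, on the exponent in the running time, or on how large $n$ must be in Theorem 11, and we make no claim that the estimator is practical. The constants $c$ and $c'$ also remain to be matched.

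We have not treated continuous variables and kernels of infinite rank, since our constants depend on the feature dimension. Finally, Proposition 7 rules out the decomposition for $\beta>1$, but leaves open whether another estimator achieves a sublinear sample size there.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

We use the Gaussian auxiliary field of Bauerschmidt and Bodineau (2019). Given $x$, draw $z\sim\mathcal N(J^{1/2}x,\mathbf I)$ and put $y=h+J^{1/2}z$. Given $y$, the $x_i$ are independent, with $\mathbf P(x_i=a\mid y)\propto e^{a^\top y_i}$. Define
$$
\Lambda(y)=\sum_i\log\sum_ae^{a^\top y_i}.
$$
Then $\Lambda'(y)=\mathbf E[x\mid y]$, and $\Lambda''(y)=\operatorname{cov}(x\mid y)$ is block diagonal with $0\preceq\Lambda''\preceq\mathbf I$. The density of $z$ is proportional to
$$
\exp\left(-\tfrac12|z|^2+\Lambda(h+J^{1/2}z)\right). \tag{8}
$$
Its negative logarithm has Hessian at least $\mathbf I-J$. The inequality of Brascamp and Lieb (1976) therefore gives $\operatorname{var}\phi(z)\le\mathbf E\,\nabla\phi^\top(\mathbf I-J)^{-1}\nabla\phi$.

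(a) We obtain $\mathbf I+J^{1/2}CJ^{1/2}=\operatorname{cov}z\preceq(\mathbf I-J)^{-1}$. This is the first claim when $J$ is invertible, and the general case follows by continuity. Since the bound holds for every $h$, it controls the Hessian of the log moment generating function everywhere, giving the second claim.

(b) Write $\bar f(y)=\mathbf E[f\mid y]$. Then $|\nabla\bar f|^2=|\operatorname{cov}(f,x\mid y)|^2\le\operatorname{var}(f\mid y)$, and so $\operatorname{var}\bar f\le\frac{\beta}{1-\beta}\mathbf E\operatorname{var}(f\mid y)$. Equivalently,
$$
\operatorname{var}\bar f\le\beta\operatorname{var}f,\qquad \operatorname{var}f\le(1-\beta)^{-1}\mathbf E\operatorname{var}(f\mid y). \tag{9}
$$
Now apply the Efron–Stein inequality conditionally on $y$. For a quadratic form, we may take $A$ symmetric. Changing $x_j$ then alters the form by at most $K(|(A\bar x)_j|+\|A_{jj}\|)$, and (a) bounds the resulting sum.

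(c) The operator $\mathcal Pf=\mathbf E[\bar f(y)\mid x]$ is positive semidefinite on $L^2(Q)$. By (9), its norm on centred functions is at most $\beta$. If $f$ depends on the variables in $A$, then $\bar f$ depends on $y_A$, and $\mathcal Pf$ depends only on $A$ and its neighbours. Functions of disjoint sets of variables are independent given $y$, and for them $\operatorname{cov}(f,F)=\operatorname{cov}(\mathcal Pf,F)$. We may iterate this identity $r$ times.

(d) The field $y$ has mean $b=h+J\mu$ and bounded covariance $J+JCJ$. Choose a constant $R$ with $\mathbf P(|y_i-b_i|>R)\le p/2$. Moving $y_i$ a distance at most $R$ changes each conditional probability by a factor at most $e^{2R}$. Hence every value has conditional probability at least $e^{-2R}p/2$ at $y_i=b_i$, which bounds $b_i$. With probability at least $1/2$, every value then has conditional probability at least $e^{-4R}p/2$ at $y_i$. Thus $C\succeq\mathbf E\Lambda''(y)\succeq c\mathbf I$. ■

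### A.2 Proof of Lemma 8

We express $y$ as a smooth function of Gaussian noise, in the spirit of Helffer and Sjöstrand (1994). We then show that its derivative in $h$, normalised to have mean $\mathbf I$, preserves the property of having small entries.

Write $\|N\|_{(n)}$ for the Euclidean norm of the $n$ entries of $N$ of largest magnitude. This is a norm, bounded by both $\|N\|_F$ and $n^{1/4}\|N\|_4$.

**Step 1: a stationary representation.** Let $(g_s)_{s\in\mathbb R}$ be the stationary centred Gaussian process with $\mathbf Eg_sg_r^\top=e^{-|s-r|}J$, and let $(\mathcal Ku)_s=\int_0^\infty e^{-r}u_{s-r}\,dr$. The equation
$$
y=h+g+J\mathcal K\Lambda'(y) \tag{10}
$$
has a unique solution with $y-g$ bounded and continuous, because it is a $\beta$-contraction in the supremum norm. Write $g=J^{1/2}\zeta$, with $\zeta$ a standard Ornstein–Uhlenbeck process. Then $z=\zeta+J^{1/2}\mathcal K\Lambda'(y)$ is the stationary Langevin diffusion for (8). Each $y_s$ therefore has the distribution of the field in Appendix A.1.

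All derivatives of $\Lambda'$ are bounded. By the implicit function theorem, $y$ depends smoothly on bounded continuous perturbations of $h+g$. With $H_s=\Lambda''(y_s)$, the derivative is $(1-J\mathcal KH)^{-1}$, of norm at most $(1-\beta)^{-1}$. In particular, $V=\partial y/\partial h$ satisfies
$$
V=\mathbf I+J\mathcal K(HV),\qquad\|V_s\|\le K,\qquad \mathbf E[H_sV_s]=C,\qquad\mathbf EV_s=\mathbf I+JC .
$$
The inverse $(\mathbf I+JC)^{-1}=\mathbf I-J^{1/2}(\mathbf I+J^{1/2}CJ^{1/2})^{-1}J^{1/2}C$ has norm at most $K$. Hence $U:=V(\mathbf I+JC)^{-1}$ satisfies $\|U_s\|\le K$ and
$$
U=\mathbf I+J\mathcal K\big(HU-\mathbf E[HU]\big).
$$
Define the iterates $U^0=\mathbf I$ and $U^{k+1}=\mathbf I+J\mathcal K(HU^k-\mathbf E[HU^k])$. They have mean $\mathbf I$ and norm at most $2^{k+1}$. Centring and $\mathcal K$ are both contractions in mean square on stationary processes, so for deterministic $\Gamma$,
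$$
\big(\mathbf E\|(U_s-U^k_s)\Gamma\|_F^2\big)^{1/2}\le K\beta^k\|\Gamma\|_F. \tag{11}
$$

A *pair of copies* means a jointly Gaussian pair $(g,g')$, each with the distribution of $g$. Primes denote objects built from $g'$, and an omitted time index means time zero. Shifting either member in time gives another pair of copies.

**Step 2: derivatives in the noise.** Realise a pair of copies through an isonormal Gaussian process $\mathsf W$ on a Hilbert space $\mathfrak h$, with Malliavin derivative $D$. For bounded functionals with bounded derivative, we use the standard relations (Pisier, 1986; Nourdin and Peccati, 2012)
$$
\mathbf E(\Phi-\mathbf E\Phi)^4\le K\,\mathbf E\|D\Phi\|^4,\qquad
\operatorname{cov}(\Phi,\Psi)=\int_0^1\mathbf E\big\langle (D\Phi)(\mathsf W),(D\Psi)(\mathsf W_\tau)\big\rangle\,d\tau. \tag{12}
$$
Here $\mathsf W_\tau=\tau\mathsf W+\sqrt{1-\tau^2}\,\widetilde{\mathsf W}$, with $\widetilde{\mathsf W}$ an independent copy. Note that $(g(\mathsf W),g'(\mathsf W_\tau))$ is again a pair of copies.

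A shift by $\kappa\in\mathfrak h$ moves each $g_s$ by at most $\|\kappa\|$. Thus $|D_\kappa y_s|\le K\|\kappa\|$, and $\|D_\kappa H_s\|_F\le K\|\kappa\|$ by the block structure of $\Lambda$. Let $u=(u_1,u_2)$ range over the $d^2n$ positions in the diagonal blocks, and put $e_u=D(H_s)_{u_1u_2}\in\mathfrak h$. By duality,
$$
\Big\|\sum_u\lambda_ue_u\Big\|^2\le K\sum_u\lambda_u^2\quad\text{for all real }(\lambda_u). \tag{13}
$$

Differentiating the recursion gives $D_\kappa U^{k+1}=J\mathcal K((D_\kappa H)U^k+HD_\kappa U^k)$, and similarly for $V$. On iterating, we find that each of $B=U^k$ and $B=HV$ has a derivative of the form
$$
D_\kappa B=\int A\,(D_\kappa H_s)\,Y_s\;d\pi. \tag{14}
$$
The measure $\pi$ is deterministic, has mass at most $\sum_{r\ge0}\beta^r$, and ranges over the number of iterations and their times. The random matrix $A$ is a product of factors $J/\beta$ and $H$, so $\|A\|\le1$. If $B=U^k$, then $Y=U^j$ for some $j<k$. If $B=HV$, then $Y=V$.

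We draw two consequences. First, put $\widehat A_{au}=A_{au_1}$. The rows and columns of $\widehat A$ have bounded Euclidean norm. For any matrix $N$, (13) and the Cauchy–Schwarz inequality give
$$
\sum_{a,b}\big\|(A\,(DH_s)\,N)_{ab}\big\|^4\le K\sum_{a,b}\Big(\sum_u\widehat A_{au}^2N_{u_2b}^2\Big)^2\le K\|N\|_4^4. \tag{15}
$$

Second, inserting (14) into the covariance identity gives, for deterministic $\Gamma$,
$$
\mathbf E[B\Gamma B'^\top]-(\mathbf EB)\Gamma(\mathbf EB')^\top=\iiint\mathbf E\big[\widehat A\,(\widehat N\circ S)\,\widehat A'^\top\big]\,d\pi\,d\pi'\,d\tau. \tag{16}
$$
On the right, primed objects are evaluated at $\mathsf W_\tau$, and $\circ$ is the entrywise product. We have written $N=Y_s\Gamma Y_{s'}'^\top$, $\widehat N_{uv}=N_{u_2v_2}$, and $S_{uv}=\langle e_u,e'_v\rangle$. The matrices $\widehat A$, $\widehat A'$ and $S$ have operator norm at most $K$, the last by (13). We claim that the matrix $P=\widehat A(\widehat N\circ S)\widehat A'^\top$ satisfies
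$$
\|P\|_F\le K\|N\|_{(n)},\qquad\|P\|_4\le K\|N\|_4. \tag{17}
$$

The first bound follows from $S_{uv}^2\le K$ and $\sum S_{uv}^2\le Kn$. For the second, the entrywise 4-norm is at most the Schatten 4-norm, so it suffices to bound $\operatorname{tr}(RR^\top RR^\top)$ for $R=\widehat N\circ S$. This is a sum over cycles of four positions $f_1=(u,v)$, $f_2=(u',v)$, $f_3=(u',v')$, $f_4=(u,v')$. With indices modulo four, the inequality of arithmetic and geometric means gives
$$
\prod_{i=1}^4|\widehat N_{f_i}S_{f_i}|\le\frac14\sum_{i=1}^4\widehat N_{f_i}^4\,S_{f_{i-1}}^2S_{f_{i+1}}^2 .
$$
For fixed $f_i$, summing over the two free indices contributes at most $\|S\|^4$. The trace is thus at most $\|S\|^4\|\widehat N\|_4^4\le K\|N\|_4^4$, proving (17).

**Step 3: small entries are preserved.** Let $a_r$ be the supremum of $(\mathbf E\|U^k\Gamma(U'^l)^\top\|_4^4)^{1/4}$ over $k+l\le r$ and all pairs of copies. Then $a_0=\|\Gamma\|_4$.

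Let $k+l\le r$ with $r\ge1$. By (16) and (17), the mean of $U^k\Gamma(U'^l)^\top$ is within $Ka_{r-1}$ of $\Gamma$ in 4-norm. By (14), its derivative is an integral of terms of the form in (15) and their transposes, in which $N$ is a product of the same type, or its transpose, with smaller $k+l$. The first relation in (12) and Minkowski's inequality therefore bound its fluctuation by $Ka_{r-1}$. Hence $a_r\le\|\Gamma\|_4+Ka_{r-1}$, and so $a_r\le K^r\|\Gamma\|_4$ after enlarging $K$.

Given $k$, choose $l\le Kk$ with $2^k\beta^l\le\beta^k$, and write
$$
U\Gamma U'^\top=(U-U^k)\Gamma U'^\top+U^k\Gamma(U'-U'^l)^\top+U^k\Gamma(U'^l)^\top .
$$
We bound the first two terms by (11), and the third by $n^{1/4}a_{k+l}$. The product $U\Gamma=(U-U^k)\Gamma+U^k\Gamma$ is treated in the same way. For $K_0$ large enough, this yields
$$
\big(\mathbf E\|U\Gamma U'^\top\|_{(n)}^2\big)^{1/2}+\big(\mathbf E\|U\Gamma\|_{(n)}^2\big)^{1/2}\le K\epsilon(\Gamma). \tag{18}
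$$
Since $VMV'^\top=U(\mathbf I+JC)M(\mathbf I+CJ)U'^\top$, it follows that for every pair of copies,
$$
\big(\mathbf E\|VMV'^\top\|_{(n)}^2\big)^{1/2}\le K\alpha. \tag{19}
$$

**Step 4: the three claims.** The trace in (a) equals $\mathbf E\operatorname{tr}(HU\Gamma)$. As $H$ has at most $d^2n$ non-zero entries, each bounded by one, (18) proves (a).

For the other claims, note that $2\mathcal D_MF=\sum_{a,b}M_{ab}\,\partial_{h_a}\partial_{h_b}\mathbf E\bar F(y)$, where $\bar F(y)=\mathbf E[F\mid y]$ and $F$ is held fixed. Put $w=\sum_{a,b}M_{ab}\,\partial_{h_a}\partial_{h_b}y$. Differentiating (10) twice gives
$$
w=J\mathcal K\big(Hw+\Lambda'''(y)[VMV^\top]\big).
$$
The last term involves only the diagonal blocks of $VMV^\top$. Stationarity and (19) thus give $(\mathbf E|w|^2)^{1/2}\le K\alpha$. By the chain rule,
$$
2\mathcal D_MF=\mathbf E\big[\nabla\bar F^\top w\big]+\mathbf E\big\langle\nabla^2\bar F,VMV^\top\big\rangle. \tag{20}
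$$

In (c), the entries of $\nabla\bar F$ and $\nabla^2\bar F$ are bounded by $K_L$, and at most $K_Ln$ are non-zero. The claim follows from (19) and (20).

For $F=u^\top x$ with $|u|=1$, the gradient of $\bar F$ has norm at most one, and its Hessian is block diagonal with Frobenius norm at most $K$. Hence $|\mathcal D_Mx|\le K\alpha$.

Finally, let $F=\bar x^\top\Delta\bar x$, with $\Delta$ symmetric and $\|\Delta\|_F=1$. Then
$$
\bar F=(\Lambda'-\mu)^\top\Delta(\Lambda'-\mu)+\langle\Delta,H\rangle .
$$
The vector $v=\Delta(\Lambda'-\mu)$ has $\mathbf E|v|^2\le\|C\|$. We have $|\nabla\bar F|\le K(1+|v|)$, and $\nabla^2\bar F-2H\Delta H$ is block diagonal with Frobenius norm at most $K(1+|v|)$. Therefore (20) gives
$$
\big|\mathcal D_MF-\big\langle\Delta,\mathbf E[HVMV^\top H]\big\rangle\big|\le K\alpha .
$$
Apply (16) with $B=B'=HV$ and $M$ in place of $\Gamma$. By the first bound in (17), together with (19), $\|\mathbf E[HVMV^\top H]-CMC\|_F\le K\alpha$. Taking the supremum over $\Delta$ proves (b). ■

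### A.3 Proof of Lemma 10

Fix $\eta>0$. There is a sparse $J'$ with $0\preceq J'\preceq\beta\mathbf I$ and $\lim\|J'-J^\circ\|_F/\sqrt n<\eta$. To construct it, take a close symmetric sparse approximation to $J^\circ$. Truncating its eigenvalues to $[0,\beta]$ does not increase the Frobenius distance to $J^\circ$. On an interval containing the spectra, this truncation is uniformly approximable by polynomials with values in $[0,\beta]$, and polynomials preserve sparsity.

In the same way, approximate $\Theta=(C^\circ)^{-1}$ by a sparse $\Theta'$ with spectrum in $[c,K]$. Let $D$ bound the degree of the graph formed by the non-zero blocks of $J'$ and $\Theta'$. We let $\mathcal G^\circ$ join the vertices at distance at most $r$ in this graph.

**The KGV.** Let $\xi\sim\mathcal N(0,C^\circ)$, whose KL divergence from $\mathcal N(0,\Theta'^{-1})$ is at most $K\eta^2n$. Denote by $\ell_i$ and $\ell_i'$ the regressions of $\xi_i$ on $\xi_{<i}$ under the two distributions. The chain rule gives $\sum_i\mathbf E|\ell_i-\ell'_i|^2\le K\eta^2n$.

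The coefficients of $\ell_i'$ form block row $i$ of $-(\Theta'_{\ge i,\ge i})^{-1}\Theta'_{\ge i,<i}$. A truncated Neumann series approximates the inverse by a polynomial of degree $r-1$, with error $K\rho^r$ for a constant $\rho<1$. Hence $\ell'_i$ is within $K\rho^r$ in $L^2$ of a function of $\xi_{\mathrm{pa}(i)}$, and
$$
\mathrm{KGV}-\mathrm{KGV}_{\mathcal G^\circ}\le K\sum_i\operatorname{tr}\big(C^\circ_{i|\mathrm{pa}(i)}-C^\circ_{i|<i}\big)\le K(\eta^2+\rho^{2r})n .
$$

**The mutual information.** Let $\mu^\circ$ be the mean of $Q^\circ$, and put $W=\frac12(x-\mu^\circ)^\top(J'-J^\circ)(x-\mu^\circ)$. For $s\in[0,1]$, consider the distribution proportional to $Q^\circ e^{sW}$, with mean $\mu_s$. By Lemma 4,
$$
\operatorname{var}_sW\le K(\eta^2n+|\mu_s-\mu^\circ|^2),\qquad\Big|\frac{d\mu_s}{ds}\Big|\le K(\operatorname{var}_sW)^{1/2}.
$$
Gronwall's inequality gives $\operatorname{var}_sW\le K\eta^2n$. The distribution $Q'$ at $s=1$ has couplings $J'$, and
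$$
D_{\mathrm{KL}}(Q^\circ\|Q')=\int_0^1(1-s)\operatorname{var}_sW\,ds\le K\eta^2n .
$$
Let $\pi_i$ and $\pi_i'$ be the conditional probability vectors of $x_i$ given $x_{<i}$ under $Q^\circ$ and $Q'$. By the chain rule and Pinsker's inequality,
$$
\sum_i\mathbf E_{Q^\circ}|\pi_i-\pi'_i|^2\le K\eta^2n. \tag{21}
$$

We next bound the influence of distant variables on $\pi_i'$. Fix $i$ and $x_{<i}$, and let $P=Q'(\cdot\mid x_{<i})$. For each $j<i$ outside $\mathrm{pa}(i)$, choose any replacement value for $x_j$. Making this single replacement multiplies $P$ by a density $w_j\le K_D$, which depends only on neighbours of $j$. It changes $\pi'_i(a)$ by $\operatorname{cov}_P(\mathbf 1_{x_i=a},w_j)$.

If $\sum_j\lambda_j^2=1$, then $\sum_j\lambda_jw_j$ has variance at most $K_D$ by Lemma 4(b), and depends only on variables at distance at least $r$ from $i$. Lemma 4(c) and duality give, for every $x$,
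$$
\sum_{j<i,\ j\notin\mathrm{pa}(i)}\ \max_{a'}\big|\pi'_i(x)-\pi'_i(x^{j\to a'})\big|^2\le K_D\beta^{2r}.
$$
Apply Lemma 4(b) to the components of $\pi_i'$ under $Q^\circ(\cdot\mid x_{\mathrm{pa}(i)})$, and combine the result with (21). Under $Q^\circ$, we obtain
$$
\sum_i\mathbf E\big|\pi_i-\mathbf E[\pi_i\mid x_{\mathrm{pa}(i)}]\big|^2\le(K\eta^2+K_D\beta^{2r})n .
$$
Entropy is Hölder continuous with exponent $1/2$ on the probability simplex. Therefore $\mathrm{MI}-\mathrm{MI}_{\mathcal G^\circ}\le K(\eta^2+K_D\beta^{2r})^{1/4}n$. Choosing $\eta$ small and then $r$ large proves both assertions. ■

### A.4 Proof of Theorem 13

We construct two priors under which the mutual information differs, but the data have asymptotically the same distribution. The argument combines moment matching (as in Wu and Yang, 2016) with planting (Achlioptas and Coja-Oghlan, 2008). Fix an integer $k\ge6$, and let $m=\lfloor n^{1-5/k}\rfloor$.

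**The priors.** Put $\Delta=\beta/(20(k+1))$. For $\iota\in\{0,1\}$, form a list $(s_a)$ containing $\lfloor n/2^k\rfloor\binom{k+1}{j}$ copies of $j\Delta$, for each $j\in\{0,\dots,k+1\}$ of parity $\iota$. Both lists have length $2^k\lfloor n/2^k\rfloor$, and their power sums agree up to order $k$. Let $\theta_a=s_a/(1-s_a)\le\beta/10$. For a matrix $\Xi$ with columns $\xi_a\in\mathbb R^n$, define
$$
J=-\frac1n\sum_a\theta_a\xi_a\xi_a^\top .
$$
On the event $\mathcal E=\{\|\Xi\|\le3\sqrt n\}$ we have $-\beta\mathbf I\preceq J\preceq0$, so $Q_{J,0}\in\mathcal M_n(2,\beta,1/2)$. The standard Gaussian measure $\gamma$ satisfies $\gamma(\mathcal E)\to1$.

Draw $\Xi$ and the data $X\in\{\pm1\}^{n\times m}$ from the joint distribution proportional to
$$
\gamma(d\Xi)\,\mathbf 1_{\mathcal E}\exp\left(\tfrac12\operatorname{tr}X^\top JX\right).
$$
Given $\Xi$, the columns of $X$ are independent draws from $Q_{J,0}$, so the marginal of $\Xi$ is a legitimate prior. Given $X$, the matrix $\Xi$ has the distribution of
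$$
\xi_a=(\mathbf I+\theta_aXX^\top/n)^{-1/2}\bar\xi_a,\qquad\bar\Xi\sim\gamma, \tag{22}
$$
conditioned on $\mathcal E$. The covariance in (22) is at most the identity, and $\mathcal E$ is convex and symmetric. By the inequality of Anderson (1955), the probability $r(X)$ of this conditioning event is at least $\gamma(\mathcal E)$.

**The data are indistinguishable.** Let $E=X^\top X/n-\mathbf I$. Gaussian integration shows that the probability of $X$ is proportional to
$$
r(X)\prod_a\det(\mathbf I+s_aE)^{-1/2}. \tag{23}
$$
Under either prior, $\|E\|\le K\sqrt{m/n}$ with probability tending to one. We recall the decoupling argument (Vershynin, 2012, Theorem 5.58). Given $\Xi$, the columns of $X$ are independent, centred and sub-Gaussian by Lemma 4(a). A net argument gives $\|X\|\le K\sqrt n$ with probability at least $1-e^{-n}$. Since $E$ has zero diagonal, averaging over subsets $A$ of the columns gives $\|E\|\le\frac4n\max_A\|X_A^\top X_{A^c}\|$. Conditionally on an $X_{A^c}$ of norm at most $K\sqrt n$, the variable $u^\top X_A^\top X_{A^c}v$ is sub-Gaussian with variance proxy $Kn$ for unit $u,v$. A union bound over $A$ and over nets for $u,v$, involving $e^{O(m)}$ events, proves the claim.

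On this event, expand the logarithm of the product in (23) in powers of $E$. The terms up to order $k$ coincide for the two priors, and the remainder is at most
$$
Knm\|E\|^{k+1}\le K_k\,n^{2-5(k+1)/(2k)}\longrightarrow0 .
$$
Also $r(X)\to1$ uniformly. The two distributions of $X$ are thus proportional, up to a factor $1+o(1)$, on an event whose probability tends to one under both. Their total variation distance tends to zero.

**The mutual information differs.** Let $\bar J$ be built from $\bar\Xi$ in (22). The columns of $\Xi-\bar\Xi$ lie in the span of $X$, so $J-\bar J$ has rank at most $2m$. Hence $\|J-\bar J\|_F\le K\sqrt m$ with probability tending to one.

In zero field, $\mathrm{MI}=\frac12\mathbf Ex^\top Jx-\log Z(J)$, where $Z(J)=2^{-n}\sum_xe^{x^\top Jx/2}$. Its derivative in the direction $A$ is $\frac14\operatorname{cov}(x^\top Jx,x^\top Ax)$, of magnitude at most $K\sqrt n\|A\|_F$ by Lemma 4(b). Replacing $J$ by $\bar J$ therefore changes the mutual information by $o(n)$.

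We evaluate it at $\bar J$ by the second moment method, as in Bhattacharya and Sen (2016). For $t\in[0,2]$, with $\omega$ the average of $n$ independent uniform signs,
$$
\mathbf EZ(t\bar J)=\prod_a(1+t\theta_a)^{-1/2},
$$
$$
\frac{\mathbf EZ(t\bar J)^2}{(\mathbf EZ(t\bar J))^2}=\mathbf E\prod_a\Big(1-\frac{t^2\theta_a^2\,\omega^2}{(1+t\theta_a)^2}\Big)^{-1/2}\le\mathbf Ee^{n\omega^2/25}\le2 .
$$
By the Paley–Zygmund and Markov inequalities, $Z(t\bar J)$ is within a constant factor of its mean with probability bounded below. Moreover, $\log Z(t\bar J)$ is a $K\sqrt n$-Lipschitz function of $\bar\Xi$ on $\mathcal E$. Gaussian concentration, applied to a Lipschitz extension, gives $\log Z(t\bar J)=\log\mathbf EZ(t\bar J)+o(n)$ in probability. Convexity in $t$ allows us to differentiate the limit at $t=1$. Thus, in probability,
$$
\mathrm{MI}=\frac12\sum_a\psi(s_a)+o(n),\qquad\psi(s)=-\log(1-s)-s .
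$$

The two limits of $\mathrm{MI}/n$ differ by $2^{-k-1}$ times a finite difference of $\psi$ of order $k+1$ and step $\Delta$. Since $\psi^{(k+1)}\ge k!$ on $[0,1)$, the gap is at least
$$
2^{-k-1}\Delta^{k+1}k!\ \ge\ e^{-K_1k},
$$
where $K_1$ depends only on $\beta$.

Take $k=\lfloor K_1^{-1}\log(1/(3\delta))\rfloor$. For small $\delta$ we have $k\ge6$ and $5/k\le c'/\log(1/\delta)$, with $c'$ depending only on $\beta$. The gap is at least $3\delta$, so the error probabilities of any estimator under the two priors sum to at least $1-o(1)$. ■

## Appendix B. Failure of the Decomposition Above the Threshold

We prove Proposition 7 using a Hopfield model with algebraic patterns. Index the spins by the field $\mathbb F$ with $n=8^r$ elements, whose additive characters are $\chi_u(i)=(-1)^{\operatorname{Tr}(ui)}$. Let $A$ be the multiplicative subgroup of order $k=4^r+2^r+1\sim n^{2/3}$. Let $\Pi$ be the orthogonal projection onto the span of $\{\chi_u:u\in A\}$, and take $J=\beta\Pi$ and $h=0$. The distribution is invariant under translations of $\mathbb F$ and multiplication by $A$.

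The field $y$ of Appendix A.1 lies in the $k$-dimensional range of $\Pi$, with density proportional to $e^{-\Phi}$, where
$$
\Phi(y)=\sum_i\big(\phi(y_i)-\min\phi\big),\qquad\phi(t)=\frac{t^2}{2\beta}-\log\cosh t .
$$
For $\beta>1$ the minima of $\phi$ are $\pm\beta a$, where $a=\tanh(\beta a)\in(0,1)$. The function $\Phi$ vanishes at $\beta a\chi_u$ for $u\in A$ and has bounded Hessian, so $\int e^{-\Phi}\ge K^{-k}$. Also $\Phi\ge\max\{0,|y|^2/(4\beta)-Kn\}$, so $\int e^{-\Phi/2}\le(Kn)^k$. Jensen's inequality gives $\mathbf E\Phi=O(k\log n)=o(n)$. By translation invariance, $|y_i|\to\beta a$ in mean square for each $i$.

It follows that $\mathbf E|\tanh y-y/\beta|^2=o(n)$. Conditioning on $y$ therefore gives
$$
C=(1-a^2+o(1))\mathbf I+B,\qquad B\succeq0,\qquad\operatorname{tr}\big(B(\mathbf I-\Pi)\big)=o(n).
$$
As $\|C\|\le n$ and $k\log n=o(n)$, we obtain $\log\det C=n\log(1-a^2)+o(n)$. Using also $\mathcal H(x)\ge\mathcal H(x\mid y)$,
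$$
\limsup\frac{\mathrm{MI}}n\le\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}<\sum_{j\ge1}\frac{a^{2j}}{2j}=\lim\frac{\mathrm{KGV}}n. \tag{24}
$$

It remains to check that the correlations vanish. The $\chi_u$ are eigenvectors of $C$, with eigenvalues $\lambda_u$ that sum to $n$ and are constant on cosets of $A$. Hence $\lambda_u\le n/k$ for $u\ne0$. Since $\Pi\chi_0=0$, we also have $\lambda_0=o(n)$. Parseval's identity gives $\sum_j(C_{0j}-\lambda_0/n)^2\le n/k$. For $j\ne0$ the summand is constant on cosets of $A$, so
$$
\max_{i\ne j}|C_{ij}|\le\frac{\lambda_0}{n}+\frac{\sqrt n}{k}\longrightarrow0 .
$$
Comparison with the uniform distribution now contradicts the conclusion of Corollary 6. Moreover, $\mathrm{KGV}_{\mathcal G}=o(n)$ for all graphs of bounded degree, while $\mathrm{MI}-\mathrm{MI}_{\mathcal G}\le\mathrm{MI}$. Thus (24) contradicts (1) for small $\delta$. ■

## References

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

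T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

F. Bach and M. Jordan. Kernel independent component analysis. *Journal of Machine Learning Research*, 3:1–48, 2002.

F. Bach and M. Jordan. Learning graphical models with Mercer kernels. In *Advances in Neural Information Processing Systems*, volume 15, 2003.

R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276:2582–2588, 2019.

B. B. Bhattacharya and S. Sen. High temperature asymptotics of orthogonal mean-field spin glasses. *Journal of Statistical Physics*, 162:63–80, 2016.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

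G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

N. P. Brown and N. Ozawa. *C\*-Algebras and Finite-Dimensional Approximations*. American Mathematical Society, 2008.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467, 1968.

S. Cocco and R. Monasson. Adaptive cluster expansion for the inverse Ising problem: convergence, algorithm and tests. *Journal of Statistical Physics*, 147:252–314, 2012.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182:1035–1051, 2022.

Z. Fan, T. Misiakiewicz, L. Wang, and G. G. Wen. Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102, 2026.

A. Georges, G. Kotliar, W. Krauth, and M. J. Rozenberg. Dynamical mean-field theory of strongly correlated fermion systems and the limit of infinite dimensions. *Reviews of Modern Physics*, 68:13–125, 1996.

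N. Gorini, C. Jones, D. Kunisky, and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

A. Gretton, R. Herbrich, A. Smola, O. Bousquet, and B. Schölkopf. Kernel methods for measuring independence. *Journal of Machine Learning Research*, 6:2075–2129, 2005.

B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 74:349–409, 1994.

A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45:2218–2247, 2017.

A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. Mézard, and L. Zdeborová. High-temperature expansions and message passing algorithms. arXiv:1906.08479, 2019.

A. Montanari and M. Ren. Free energy of Ising models under a spectral condition. arXiv:2608.06500, 2026.

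I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

M. Opper and O. Winther. Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Physical Review E*, 64:056131, 2001.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

V. Sessak and R. Monasson. Small-correlation expansions for the inverse Ising problem. *Journal of Physics A*, 42:055001, 2009.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.
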